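# Outlier Thresholds and Outlier-Free Tuning for Generalized Laplacian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Laplacian matrices normalize a network by a power $\alpha$ of its degrees, after adding $\tau$ times the average degree to each. We ask which pairs $(\alpha,\tau)$ keep the noise eigenvalues inside the semicircle as the network becomes sparse. For networks with $n$ nodes and common expected degree $1\ll d\ll n$, we find the limit of the extreme noise eigenvalues for all $\alpha\ge0$ and $\tau>0$. Outliers are absent at every such sparsity if and only if $\alpha\ge1/2$ and $\tau=4\alpha-1$. For every other pair they appear on the scale $d\asymp(\log n)^{1/r}$, with an explicit integer $r$, and every positive integer occurs. When $\alpha>1/2$, the noise edge then climbs an infinite staircase as $d$ decreases. We also count the outliers and find the signal strength at which the leading eigenvectors become informative. On the line $\tau=4\alpha-1$, $\alpha\ge1/2$, this is the Kesten–Stigum threshold, however slowly $d$ diverges.

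*Running title*: Outlier thresholds

## 1 Introduction

A spectral embedding represents the nodes of a network by the leading eigenvectors of a matrix built from its edges. It is useful only if those eigenvectors come from the signal. In a sparse network they may instead come from a few nodes with unusual neighborhoods. Degree normalization and regularization are the usual remedies. Fan, Fan, Lv, Yang and Yu (2025) studied both at once through the generalized Laplacian matrix
$$X=L^{-\alpha}\widetilde XL^{-\alpha},\qquad L=\operatorname{diag}(d_i+\tau\bar d),\tag{1}$$
where $\widetilde X$ is the adjacency matrix, the $d_i$ are the degrees, and $\bar d$ is their average. They proved central limit theorems for spikes that dominate the noise, at degrees $d\gg(\log n)^8$. They left open how to choose $\alpha$ and how to infer the rank.

If all nodes have the same expected degree, $L$ is nearly scalar in that regime, so all pairs $(\alpha,\tau)$ agree to first order. We ask what separates them at smaller degrees. *Given $(\alpha,\tau)$, how sparse can the network be before noise eigenvalues leave the semicircle, and for which pairs does this never happen?*

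For the adjacency matrix, $\alpha=0$, the answer is known. Benaych-Georges, Bordenave and Knowles (2019, 2020) located the transition at $d\asymp\log n$. Alt, Ducatez and Knowles (2021) and Tikhomirov and Youssef (2021) found its exact position, $d=\log n/(\log4-1)$. Each outlier there comes from one node of large degree.

For $\alpha=1/2$, the semicircle law holds whenever $d\to\infty$ (Chen, Chen and Zhu, 2025). Bounds of the right order on the extreme eigenvalues are due to Coja-Oghlan (2007), Hoffman, Kahle and Paquette (2021) and, with regularization, Le, Levina and Vershynin (2017). Their unspecified constants do not decide whether there are outliers. The point $(\alpha,\tau)=(1/2,1)$ was recommended by Qin and Rohe (2013). Dall'Amico, Couillet and Tremblay (2020) linked it to the Bethe Hessian of Saade, Krzakala and Zdeborová (2014), whose theory at bounded degree was recently developed by Dong and McKenzie (2026a,b). The absence of outliers at this one point is essentially the known Ihara–Bass inequality. For general $\alpha$, Ali and Couillet (2018) and Park and Hao (2026) compare exponents in regimes where all degrees concentrate.

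We make three contributions. First, we determine the noise edge for every $\alpha\ge0$, $\tau>0$ and every growth rate of $d$, together with the exponential order of the number of outliers. They come from atypical trees of depth $r$, whose probability is $\exp\{-\Theta(d^r)\}$. To our knowledge, the resulting hierarchy of thresholds $(\log n)^{1/r}$ is new. Staircases with other mechanisms appear in Chen, Garza-Vargas, Tropp and van Handel (2024) and Li et al. (2026).

Second, we show that the Bethe Hessian point is the endpoint of a half-line of outlier-free pairs, and that there are no others.

Third, we find the detection threshold of the embedding for spikes of the same order as the noise.

Section 2 describes the model, Section 3 states the results, and Section 4 explains the method. Section 5 gives applications and Section 6 discusses limitations. The proofs are in the Supplementary Material.

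## 2 Model setting

**Definition 1.** Fix $\alpha\ge0$, $\tau>0$, $C_0\ge1$ and $K\ge1$. Let $H$ be a deterministic symmetric $n\times n$ matrix of rank $K$ such that
$$H\mathbf 1=d\mathbf 1,\qquad 0\le H_{ij}\le C_0d/n,\qquad 1\ll d\ll n.$$
The adjacency matrix $\widetilde X$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli$(H_{ij})$ variables. With $X$ and $L$ as in (1), the rescaled noise matrix is
$$Y=s_n^{-1}L^{-\alpha}(\widetilde X-\mathbb E\widetilde X)L^{-\alpha},\qquad s_n=(1+\tau)^{-2\alpha}d^{1/2-2\alpha}.$$

The scale $s_n$ places the bulk of $Y$ on $[-2,2]$. We call a sequence of models *outlier-free* if $\|Y\|\to2$ in probability.

**Example 1.** Definition 1 covers the Erdős–Rényi graph, as well as stochastic block models and mixed membership models with equal expected degrees.

Definition 1 is in force throughout. Random quantities converge in probability, and "w.h.p." means with probability tending to one. We write $\widehat\delta_1\ge\widehat\delta_2\ge\cdots$ for the eigenvalues of $X$ and $\widehat{\mathbf v}_k$ for its unit eigenvectors. The number of eigenvalues of $\pm Y$ above $z$ is $N_\pm(z)$. The principal submatrix of $A$ on a set $\mathcal S$ is $A_{\mathcal S}$. We use the conventions $a_+=a\vee0$, $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$.

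## 3 Outliers of generalized Laplacian matrices

### 3.1 Technical conditions and preparation

For $x\ge0$ and $z\ge2$, put
$$f(x)=\Big(\frac{x+\tau}{1+\tau}\Big)^{2\alpha},\qquad h(x)=x\log x-x+1,\qquad m=m(z)=\frac{z-\sqrt{z^2-4}}2 .$$
Thus $z=m+1/m$. Define
$$\Phi_z(y)=\inf_{x\ge0}\{zf(x)-xy\},\qquad \gamma_0(z)=m(z),\qquad \gamma_{k+1}(z)=\frac1{\Phi_z(\gamma_k(z))_+},\tag{2}$$
where $\gamma_{k+1}=\infty$ if $\gamma_k=\infty$. The levels of the staircase are
$$\rho_r=\inf\{z\ge2:\gamma_r(z)<\infty\},\qquad r\ge0 .$$

Suppose that $\gamma_{r-1}(z)<\infty$. For $g\in[0,\infty]$ and $1\le k<r$, define
$$\begin{aligned}I_1(g)&=\inf\{h(x):\ x\ge0,\ zf(x)-xm\le1/g\},\\ I_{k+1}(g)&=\inf\{xJ_k(y):\ x\ge0,\ 0\le y<\gamma_k,\ zf(x)-xy\le1/g\}.\end{aligned}\tag{3}$$
Here $J_k$ is the convex envelope of $I_k$. That is, $J_k(y)$ is the infimum of $\sum_ip_iI_k(y_i)$ over finite convex combinations $y=\sum_ip_iy_i$ with $y_i\in[0,\infty)$. The cost of an outlier at $z$ is
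$$b_r(z)=I_r(\infty).$$

**Lemma 1.** (a) The quantity $\gamma_k(z)$ is nondecreasing in $k$ and nonincreasing in $z$, so $2=\rho_0\le\rho_1\le\cdots$. Let $\rho_\infty=\lim_r\rho_r$. If $\alpha<1/2$, then $\rho_1=\infty$. If $\alpha\ge1/2$ and $x_*=\tau/(4\alpha-1)$, then
$$\rho_\infty=\frac{2\sqrt{x_*}}{f(x_*)},\qquad \rho_\infty f(x)\ge\sqrt{x_*}+\frac{x}{\sqrt{x_*}}\quad\text{for all }x\ge0,\tag{4}$$
and $\rho_\infty=2$ if and only if $x_*=1$.

(b) The function $b_r$ is nondecreasing. It is positive for $z>\rho_{r-1}$, and on its whole domain if $\alpha>1/2$. It is finite and strictly increasing on $(\rho_{r-1},\rho_r)$, and infinite for $z>\rho_r$.

The following condition is needed only in Theorem 4.

**Assumption 1.** We have $H=d\,\mathbf v_1\mathbf v_1^T+\sqrt d\sum_{k=2}^K\mu_k\mathbf v_k\mathbf v_k^T$, with fixed nonzero $\mu_2>\cdots>\mu_K$ and $\mathbf v_1=\mathbf 1/\sqrt n$. The matrix $V=(\mathbf v_1,\ldots,\mathbf v_K)$ has orthonormal columns and entries $O(n^{-1/2})$.

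### 3.2 Main results

Beyond the semicircle, the spectrum splits into bands. The fraction of eigenvalues beyond a point of the $r$th band is exponentially small in $d^r$.

**Theorem 1.** Let $r\ge1$, and let $z\in(\rho_{r-1},\rho_r)$ be a continuity point of the monotone function $b_r$. If $\liminf d^{-r}\log n>b_r(z)$, then
$$d^{-r}\log\{N_\pm(z)/n\}\to-b_r(z).$$
If $\limsup d^{-r}\log n<b_r(z)$, then $N_\pm(z)=0$ w.h.p.

The next theorem gives the noise edge. Every sequence $d=d_n$ has a subsequence that falls into one of its three cases.

**Theorem 2.** Define $\rho\in[2,\infty]$ as follows.

1. If $d^r\ll\log n\ll d^{r+1}$ for some integer $r\ge0$, let $\rho=\rho_r$.
2. If $d^{-r}\log n\to\beta\in(0,\infty)$ for some integer $r\ge1$, let $\rho=\inf\{z>\rho_{r-1}:b_r(z)>\beta\}$.
3. If $\log n\gg d^r$ for every $r$, let $\rho=\rho_\infty$.

Then, for each fixed $j$, the $j$th largest eigenvalues of $Y$ and of $-Y$ converge to $\rho$. Moreover, $\widehat\delta_j/s_n\to\rho$ for each fixed $j>K$.

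We can now answer the question posed in the Introduction.

**Theorem 3.** 1) If $\alpha\ge1/2$ and $\tau=4\alpha-1$, every sequence of models is outlier-free.

2) For every other pair, $r_*=\min\{r:\rho_r>2\}$ and $\beta_*=\lim_{z\downarrow2}b_{r_*}(z)$ are finite. A sequence of models is outlier-free if and only if
$$\limsup_{n\to\infty}\frac{\log n}{d^{r_*}}\le\beta_* .$$

3) If $\alpha<1/2$, then $r_*=1$. If $\alpha=1/2$ and $\tau\ne1$, then $\rho_{r_*}=\rho_\infty=\tau^{1/2}+\tau^{-1/2}$, and
$$\begin{aligned}&r_*=1,\quad \beta_*=h\Big(\frac{2\tau}{\tau-1}\Big)&&\text{if }\tau>1,\\ &r_*=2,\quad \beta_*=\frac{2\tau}{1-\tau}\ \min_{0\le x<(1-\tau)/2}\frac{\{2\tau+(1-\tau)x\}\,h(x)}{1-\tau-2x}&&\text{if }\tau<1.\end{aligned}$$

4) Fix $\alpha>1/2$. For $\tau\ne4\alpha-1$, we have $2<\rho_{r_*}<\rho_{r_*+1}<\cdots$. For every integer $r\ge1$, there is an open interval of values of $\tau$ on which $r_*=r$ and $\beta_*>0$. As $\tau\to4\alpha-1$,
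$$r_*=(1+o(1))\,\frac{4\alpha}{|\tau-4\alpha+1|}\cdot\frac{\pi/2\pm\arctan\sqrt\kappa}{\sqrt\kappa},\qquad \kappa=\frac{2\alpha}{2\alpha-1},\tag{5}$$
with the plus sign for $\tau<4\alpha-1$ and the minus sign otherwise.

**Remark 1.** For $\alpha=0$ we get $b_1(z)=h(z/m(z))$ and $\beta_*=h(2)=\log4-1$. This recovers the known threshold for the adjacency matrix.

**Remark 2.** Fan et al. (2025) also add a deterministic $\lambda$ to each degree. If $\lambda/d\to\lambda_0$, our results hold with $\tau+\lambda_0$ in place of $\tau$, because the proofs use $L$ only through (A.1) below.

Finally, the noise edge determines which spikes the embedding sees.

**Theorem 4.** Suppose that Assumption 1 and one of the cases of Theorem 2 hold, with $\rho<\infty$. Put
$$\mu_c=\frac{\rho+\sqrt{\rho^2-4}}2,\qquad K_0=1+\#\{k\ge2:\mu_k>\mu_c\}.$$

1) For $2\le k\le K_0$, we have $\widehat\delta_k/s_n\to\mu_k+\mu_k^{-1}$ and $(\widehat{\mathbf v}_k^T\mathbf v_k)^2\to1-\mu_k^{-2}$.

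2) For each fixed $k>K_0$, we have $\widehat\delta_k/s_n\to\rho$. If no $\mu_l$ equals $\mu_c$, then also $\|V^T\widehat{\mathbf v}_k\|\to0$.

The limits in part 1) are the classical ones; see Benaych-Georges and Nadakuditi (2011). What is new is the threshold $\mu_c$ and the range of $d$.

## 4 Technical innovations

Fan et al. (2025) use a quadratic vector equation built from the variances and the expected degrees. That equation cannot see rare neighborhoods. We use an inequality built from the observed edges and degrees:
$$\frac1{g(v)}+\frac1d\sum_{u\sim v}g(u)\le zf(d_v/d).\tag{6}$$
On a forest, a positive solution bounds the spectrum by $z$. This is a classical principle, close to the norm formula of Lehner (1999). We show that it remains true for the centered random graph when $z\ge2$. The neighborhood of the nodes of atypical degree is a forest. On the other nodes, the nonbacktracking bound of Benaych-Georges et al. (2020) applies, much as in Alt et al. (2021). The IMS localization formula (see Simon, 1983) joins the two estimates without losing a constant.

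Inequality (6) also explains the line $\tau=4\alpha-1$. At $z=2$, the constant $g=1$ is a solution for all possible degrees exactly when $2f(x)\ge1+x$ for all $x\ge0$. Since $f(1)=1$, this forces $f'(1)=1/2$, which is $\tau=4\alpha-1$. Growth at infinity forces $\alpha\ge1/2$.

Off the line we solve (6) by iteration. Changing one degree by a constant factor costs order $d$ in log-probability, and can raise $g$ up to $\gamma_1$. Passing $\gamma_k$ requires order $d$ neighbors above $\gamma_{k-1}$, which multiplies the cost by $d$. This gives (3). To obtain an exact solution from finitely many iterations, we stop the iteration at a depth that depends on the node.

## 5 Applications

### 5.1 Choice of the normalization

Consider two equal blocks with edge probabilities $a/n$ within blocks and $b/n$ between them, $a>b$. Then $\mu_2=(a-b)/\sqrt{2(a+b)}$, and $\mu_2>1$ is the Kesten–Stigum condition. By Theorems 3 and 4, on the half-line $\tau=4\alpha-1$, $\alpha\ge1/2$, the second eigenvector is informative for every $\mu_2>1$ and every $1\ll d\ll n$.

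Off the line the loss is explicit. Take $\alpha=1$, an exponent motivated by Fan et al. (2025), with the customary $\tau=1$. Then $\Phi_z(y)=z/4$ for $y\le z/2$, and $\Phi_z(y)=y-y^2/z$ otherwise. For $2<z\le2\sqrt2$ this gives $\gamma_1=4/z$ and $\gamma_2=z^3/(4z^2-16)$. Also $\gamma_3=\infty$ exactly when $\gamma_2\ge z$. Hence $\rho_1=\rho_2=2$ and $\rho_3=4/\sqrt3$. For $(\log n)^{1/4}\ll d\ll(\log n)^{1/3}$, the embedding therefore has threshold $\mu_c=\sqrt3$. Taking $\tau=3$ removes the loss.

| $(\alpha,\tau)$ | Scale of $d$ at the first outlier | First level above $2$ | $\rho_\infty$ |
|---|---|---|---|
| $(1/2,\,4)$ | $\log n$ | $5/2$ | $5/2$ |
| $(1/2,\,1/4)$ | $(\log n)^{1/2}$ | $5/2$ | $5/2$ |
| $(1,\,1)$ | $(\log n)^{1/3}$ | $4/\sqrt3$ | $3\sqrt3/2$ |
| $(1,\,3)$ | none | none | $2$ |

### 5.2 Rank inference

Let $\widehat K$ count the eigenvalues of $X$ above $(2+\epsilon)(1+\tau)^{-2\alpha}\bar d^{\,1/2-2\alpha}$. On the half-line, under Assumption 1 and for small fixed $\epsilon>0$, we have $\widehat K=1+\#\{k\ge2:\mu_k>1\}$ w.h.p. Whenever $\rho>2+\epsilon$, Theorem 2 gives $\widehat K\to\infty$.

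## 6 Discussions

For generalized Laplacian matrices, the sparsity at which noise eigenvalues appear depends on the exponent and the regularization jointly, and one linear relation between them removes these eigenvalues.

Our theorems assume equal expected degrees, $\tau>0$ and $d\to\infty$. They do not cover degree-corrected models, where the bulk itself depends on $(\alpha,\tau)$. They are first-order asymptotic results, and the scales $(\log n)^{1/r}$ separate only for very large $n$. Fluctuations on each level of the staircase remain to be found.

# Supplementary Material

Section A states the intermediate results. Section B deduces the theorems from them, and Section C proves them. Section D records the two results quoted from the literature.

## A Preliminary estimates and key propositions

Put $x_v=d_v/d$, $W=(\widetilde X-\mathbb E\widetilde X)/\sqrt d$ and $F=\{L/((1+\tau)d)\}^{2\alpha}$. Then $Y=F^{-1/2}WF^{-1/2}$. The function $f$ is nondecreasing, with $f(0)>0$ and $f(1)=1$. Since $\bar d/d\to1$ and $\tau>0$,
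$$\max_v|F_{vv}/f(x_v)-1|\to0.\tag{A.1}$$

### A.1 Estimates on the graph

For fixed $\epsilon\in(0,1)$ and a fixed integer $R\ge1$, let $\mathcal B_1=\{v:|x_v-1|>\epsilon\}$. Let $\mathcal U$ be the set of nodes within graph distance $R$ of $\mathcal B_1$.

**Lemma 2.** We have $d|\mathcal U|/n\to0$. Moreover, w.h.p. $\mathcal U$ induces a forest and $\|W_{\mathcal B_1^c}\|\le2+2\epsilon$.

**Proposition 1.** For each $\eta>0$, the following holds w.h.p., simultaneously for all $z\ge2$, $\mathcal S\subset[n]$ and $g:\mathcal S\to(0,\infty)$. If
$$\frac1{g(v)}+\frac1d\sum_{u\in\mathcal S,\,u\sim v}g(u)\le zf(x_v)\quad\text{for all }v\in\mathcal S,\tag{A.2}$$
then $\|Y_{\mathcal S}\|\le(1+\eta)z$.

### A.2 Large deviations on trees

Let $\mathcal T$ be the Galton–Watson tree with Poisson$(d)$ offspring and root $o$. Let $\mathcal T_\ell$ be its truncation at depth $\ell$, and $\xi_u$ the number of children of $u$. In the graph, $B_\ell(v)$ is the rooted subgraph induced by the ball of radius $\ell$ around $v$.

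**Lemma 3.** Let $d\le(\log n)^2$ and fix $\ell$. Uniformly over $v$ and over rooted trees $T$ with height at most $\ell$ and at most $n^{1/3}$ nodes,
$$\mathbb P(B_\ell(v)\cong T)=(1+o(1))\,\mathbb P(\mathcal T_\ell\cong T).$$
For $v\ne v'$ and two such trees $T,T'$, the probability that $B_\ell(v)\cong T$, $B_\ell(v')\cong T'$ and the balls are disjoint is $(1+o(1))\mathbb P(\mathcal T_\ell\cong T)\mathbb P(\mathcal T_\ell\cong T')$, again uniformly.

Given $z'>2$, define two recursions on $\mathcal T$. The sums run over the children $w$ of $u$:
$$\begin{aligned}G_0&=m(z'),& G_{k+1}(u)&=m(z')\vee\frac1{\big(z'f(\xi_u/d)-d^{-1}\sum_wG_k(w)\big)_+},\\ G^\circ_0&=0,& G^\circ_{k+1}(u)&=\frac1{\big(z'f(\xi_u/d)-d^{-1}\sum_wG^\circ_k(w)\big)_+}.\end{aligned}$$

**Lemma 4.** Let $r\ge1$ and $z>\rho_{r-1}$.

(a) If $z'>z$, then $\limsup_{d\to\infty} d^{-r}\log\mathbb P(G_r(o)=\infty)\le-b_r(z)$.

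(b) If $2<z'<z$, then $\liminf_{d\to\infty} d^{-r}\log\mathbb P(G^\circ_\ell(o)=\infty)\ge-b_r(z)$ for some fixed $\ell$.

### A.3 Eigenvalue counts and the isotropic law

**Proposition 2.** Let $\rho_{r-1}<z<z^+$ and $0<b<b_r(z)$. Then $N_\pm(z^+)\le ne^{-bd^r}$ w.h.p.

**Proposition 3.** Let $\rho_{r-1}<z<\rho_r$, $2<z^-<z$ and $b_r(z)<b<\liminf d^{-r}\log n$. Then $N_\pm(z^-)\ge ne^{-bd^r}$ w.h.p., and this lower bound diverges.

**Lemma 5.** Suppose that $\|Y\|\le C$ w.h.p. Let $\mathbf u,\mathbf v$ be deterministic vectors with entries $O(n^{-1/2})$. Then $\|F^{-1/2}\mathbf v-\mathbf v\|\to0$. Moreover, for every continuous $\varphi$,
$$\mathbf u^T\varphi(Y)\mathbf v-\mathbf u^T\mathbf v\int_{-2}^2\varphi(t)\frac{\sqrt{4-t^2}}{2\pi}\,dt\to0 .$$

## B Proofs of Theorems 1–4

### B.1 Proof of Theorem 1

Apply Proposition 2 at points increasing to $z$, and Proposition 3 at points decreasing to $z$. Continuity of $b_r$ at $z$ gives the first claim. For the second, Proposition 2 applies with some $b>\limsup d^{-r}\log n$, and then $ne^{-bd^r}<1$. ∎

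### B.2 Proof of Theorem 2

*Upper bound.* Suppose $\rho<\infty$ and let $z>\rho$. In case 1, $b_{r+1}(z)>0$ and $\log n\ll d^{r+1}$. In case 2, $b_r(z)>\beta$. In both cases Proposition 2 gives $N_\pm(z^+)=0$ w.h.p. for every $z^+>z$. In case 3, apply Proposition 1 with $\mathcal S=[n]$, $g\equiv x_*^{-1/2}$ and parameter $\rho_\infty$. Its hypothesis is (4).

*Lower bound.* Let $2<z^-<\rho$, and choose $z\in(z^-,\rho)$ different from all the $\rho_k$. Then $z\in(\rho_{k-1},\rho_k)$ for some $k$. Either $\log n\gg d^k$, or we are in case 2 with $k=r$. In the latter case $b_r(z)<\beta$, by strict monotonicity. Hence Proposition 3 gives $N_\pm(z^-)\to\infty$. If $\rho=2$, Lemma 5 with $\mathbf u=\mathbf v=\mathbf 1/\sqrt n$ shows that each fixed open subinterval of $(-2,2)$ contains an eigenvalue w.h.p. This gives the lower bound in that case too.

Finally, $\mathbb E\widetilde X=H-\operatorname{diag}(H)$, so
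$$X/s_n=Y'+d^{-1/2}F^{-1/2}HF^{-1/2},\qquad \|Y'-Y\|\to0.\tag{B.1}$$
The second summand has rank $K$. Weyl's inequalities give the claim about $\widehat\delta_j$. ∎

### B.3 Proof of Theorem 3

*Parts 1) and 2).* By passing to subsequences, assume that one case of Theorem 2 holds. On the half-line, $\rho_\infty=2$ by Lemma 1, so $\rho=2$. Off it, $\rho_\infty>2$, so $r_*$ is finite, and $\beta_*$ is finite by Lemma 1(b). Let $\beta=\lim d^{-r_*}\log n\in[0,\infty]$. If $\beta=0$, then $\rho\le\rho_{r_*-1}=2$. If $\beta=\infty$, then $\rho\ge\rho_{r_*}>2$. Otherwise, strict monotonicity of $b_{r_*}$ shows that $\rho=2$ exactly when $\beta\le\beta_*$.

*Part 3).* The case $\alpha<1/2$ is in Lemma 1. Let $\alpha=1/2$ and $y_0=z/(1+\tau)$. Then $\Phi_z(y)=\tau y_0$ for $y\le y_0$, and $\Phi_z(y)=-\infty$ otherwise. Also,
$$zf(x)\le xy\iff y>y_0\ \text{ and }\ x\ge\tau y_0/(y-y_0).\tag{B.2}$$

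If $\tau>1$, then $m(z)\le y_0$ exactly when $z\ge\tau^{1/2}+\tau^{-1/2}$. So this number is $\rho_1$, and it equals $\rho_\infty$ by (4). For $z$ near $2$, (B.2) gives $b_1(z)=h(\tau y_0/(m-y_0))$, which tends to $h(2\tau/(\tau-1))$.

If $\tau<1$, then $m<y_0$ and $\gamma_1=1/(\tau y_0)$ for all $z\ge2$. Moreover, $\gamma_1\le y_0$ exactly when $z\ge\tau^{1/2}+\tau^{-1/2}$. So $\rho_1=2$ and $\rho_2=\rho_\infty$. Put $\psi(x)=1/\{y_0(x+\tau)-xm\}$ and
$$\theta=\inf\Big\{\frac{h(x)}{\psi(x)-y_0}:\ x>0,\ \psi(x)>y_0\Big\},\qquad 2\le z<\rho_2 .$$
The affine function $\theta(y-y_0)$ lies below $I_1$, hence below $J_1$. On the other hand, $J_1(\psi(x))\le h(x)$. With (B.2), this gives $b_2(z)=\tau y_0\theta$. This expression is upper semicontinuous in $z$, and it is nondecreasing. Hence $\beta_*=b_2(2)$, which is the stated formula.

*Part 4).* For $\alpha>1/2$, $f$ is superlinear, so $\Phi_z(y)$ is finite and jointly continuous in $(z,\tau,y)$. Taking $x=1$ gives $\Phi_z(y)\le z-y$. It follows that each $\gamma_k$ is a continuous function of $(z,\tau)$ with values in $(0,\infty]$, and that
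$$\gamma_k(z)>z\quad\Longrightarrow\quad\rho_{k+1}>z.\tag{B.3}$$
If $\rho_k>2$, continuity gives $\gamma_k(\rho_k)=\infty$. Thus $\rho_{k+1}>\rho_k$.

For all large $\tau$ we have $2f(3)<3$, so $r_*=1$. For $k\ge1$, let $\tau_k=\inf\{\tau>4\alpha-1:\gamma_k(2)=\infty\}$, which is finite. At $\tau=4\alpha-1$, (4) gives $\gamma_k(2)=1$, so $\tau_k>4\alpha-1$. For $\tau$ slightly below $\tau_k$, continuity gives $2<\gamma_k(2)<\infty$. Then $r_*=k+1$ by (B.3). On each of these intervals, $\beta_*\ge b_{r_*}(2)>0$ by Lemma 1(b).

It remains to prove (5). By (B.3), $r_*$ differs by at most one from the first $k$ with $\gamma_k(2)=\infty$. Put $u_k=\gamma_k(2)-1$ and $a=2f'(1)-1=(4\alpha-1-\tau)/(1+\tau)$. We have
$$2f(1+w)-(1+w)(1+u)=1-u+(a-u)w+f''(1)w^2+O(|w|^3),$$
and $1/\{4f''(1)\}=\kappa+O(a)$. By strict convexity, the minimizer is $w=O(u+|a|)$ for small $u\ge0$ and $a$. Hence $u_0=0$ and
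$$u_{k+1}-u_k=P(u_k)+O\big((u_k+|a|)^3\big),\qquad P(u)=u^2+\kappa(u-a)^2\asymp(u+|a|)^2 .$$

Fix a small $\delta>0$ and let $|a|\le\delta$. While $u_k\le\delta$, we have $\int_{u_k}^{u_{k+1}}du/P(u)=1+O(\delta)$. So $u_k$ first exceeds $\delta$ after $(1+O(\delta))\int_0^\delta du/P(u)+O(1)$ steps. Next, $\Phi_2(y)\le2-y$ gives $1/u_{k+1}\le(1/u_k-1)_+$. So $u_k$ becomes infinite within $1/\delta+1$ further steps. Finally, $\int_\delta^\infty du/P(u)\le1/\delta$ and
$$\int_0^\infty\frac{du}{P(u)}=\frac{\pi/2+\operatorname{sgn}(a)\arctan\sqrt\kappa}{|a|\sqrt\kappa}.$$
Letting $a\to0$ and then $\delta\to0$ proves (5). ∎

### B.4 Proof of Theorem 4

By (B.1), $X/s_n=Y'+U\Delta U^T$, where $U=F^{-1/2}V$ and $\Delta=\operatorname{diag}(\sqrt d,\mu_2,\ldots,\mu_K)$. Extend $m$ analytically to $\mathbb C\setminus[-2,2]$. Theorem 2 and Lemma 5 give $\|U-V\|\to0$ and
$$Q(z):=U^T(z-Y')^{-1}U\to m(z)I_K\qquad\text{for }z\in\mathbb C\setminus[-\rho,\rho].$$

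Let $z>\rho$ be real. Then $z-Y'$ is positive definite w.h.p. By the law of inertia, the number of eigenvalues of $X/s_n$ above $z$ equals the number of eigenvalues of $Q^{1/2}\Delta Q^{1/2}$ above $1$. By the min-max principle, the latter eigenvalues are $(1+o(1))m(z)\Delta_{kk}$. So, apart from finitely many $z$, the count is $1+\#\{k\ge2:\mu_km(z)>1\}$ w.h.p. Since $\mu_c=1/m(\rho)$, this gives the eigenvalue limits in part 1) and the upper bound in part 2). The lower bound in part 2) follows from Theorem 2.

For nonreal $z$, the Woodbury identity gives
$$U^T(z-X/s_n)^{-1}U=(Q^{-1}-\Delta)^{-1}=(m^{-1}-\Delta)^{-1}+o(1),$$
because $\|(m^{-1}-\Delta)^{-1}\|\le1/|\operatorname{Im}m^{-1}|$. Thus the spectral measure of $X/s_n$ at $\mathbf v_1$ converges vaguely to zero. At $\mathbf v_l$, $l\ge2$, it converges to the measure $\nu_l$ with
$$\int\frac{d\nu_l(t)}{z-t}=\frac1{m(z)^{-1}-\mu_l}.$$

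For $2\le k\le K_0$, the residue shows that $\nu_k$ has an isolated atom of mass $1-\mu_k^{-2}$ at $\mu_k+\mu_k^{-1}$. W.h.p. the only eigenvalue near this point is $\widehat\delta_k/s_n$, which proves part 1). If $\mu_l\ne\mu_c$, the transform of $\nu_l$ is bounded near $\rho$, so $\nu_l(\{\rho\})=0$. Since $\widehat\delta_k/s_n\to\rho$ for $k>K_0$, part 2) follows. ∎

## C Proofs of propositions and key lemmas

### C.1 Proof of Proposition 1

Choose $\epsilon$ small and $R$ large, depending only on $\eta$ and $f$. Work on the event of Lemma 2, and root each tree of the forest on $\mathcal U$. If $u\in\mathcal S$ is a child of $v\in\mathcal S$, then
$$\frac{2|y_uy_v|}{\sqrt d}\le\frac{y_u^2}{g(u)}+\frac{g(u)}d\,y_v^2 .$$
Each node has at most one parent. Summing and using (A.2), we obtain, for every $\mathbf y$ supported on $\mathcal S$,
$$\frac1{\sqrt d}\sum_{u,v\in\mathcal U}\widetilde X_{uv}|y_uy_v|\le z\sum_vf(x_v)y_v^2.\tag{C.1}$$

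Put $\phi_v=\frac\pi2\min\{1,\operatorname{dist}(v,\mathcal B_1)/R\}$, $y'_v=y_v\cos\phi_v$ and $y''_v=y_v\sin\phi_v$. Then
$$\mathbf y^TW\mathbf y=\mathbf y'^TW\mathbf y'+\mathbf y''^TW\mathbf y''+\sum_{u,v}W_{uv}\{1-\cos(\phi_u-\phi_v)\}y_uy_v .$$
The first and third terms involve only pairs with an endpoint in $\mathcal U$. So the contribution of $\mathbb E\widetilde X$ to each is a quadratic form with Frobenius norm at most $C_0(2d|\mathcal U|/n)^{1/2}=o(1)$.

By (C.1), the contribution of $\widetilde X$ to the first term is at most $z\sum_vf(x_v)y_v'^2$ in absolute value. An edge with $\phi_u\ne\phi_v$ lies inside $\mathcal U$ and satisfies $1-\cos(\phi_u-\phi_v)\le2/R^2$. So the contribution of $\widetilde X$ to the third term is at most $2R^{-2}z\sum_vf(x_v)y_v^2$ in absolute value.

The vector $\mathbf y''$ vanishes on $\mathcal B_1$, and $f(x_v)\ge f(1-\epsilon)$ elsewhere. By Lemma 2, the second term is at most $(2+2\epsilon)\|\mathbf y''\|^2$ in absolute value. Since $z\ge2$ and $y_v'^2+y_v''^2=y_v^2$,
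$$|\mathbf y^TW\mathbf y|\le\Big\{\frac{1+\epsilon}{f(1-\epsilon)}+\frac2{R^2}+o(1)\Big\}\,z\sum_vf(x_v)y_v^2 .$$
The $o(1)$ does not depend on $z$, $\mathcal S$ or $g$. Now use (A.1). ∎

### C.2 Proof of Proposition 2

Put $z_j=z+j\eta$, with $\eta>0$ so small that $(1+\eta)z_3<z^+$. Put $m_1=m(z_1)$ and
$$\Gamma=\gamma_{r-1}(z_1)\vee\frac1{\eta f(0)} .$$
On the graph, define
$$g_0\equiv m_1,\qquad g_{k+1}(v)=m_1\vee\frac1{\big(z_2f(x_v)-d^{-1}\sum_{u\sim v}g_k(u)\big)_+}.$$
By induction, $g_k\le g_{k+1}$ and $g_k\le\gamma_k(z_1)$. In particular, $g_k\le\Gamma$ for $k\le r-1$.

Let $\epsilon>0$ be small. Put $\mathcal B_0=[n]$, keep $\mathcal B_1$ as in Section A.1, and for $k\ge1$ let $\mathcal B_{k+1}$ be the set of nodes with at least $\epsilon d$ neighbors in $\mathcal B_k$. Define
$$\mathcal D=\mathcal B_{r+1}\cup\{v\in\mathcal B_r:g_r(v)>\Gamma\},\qquad \mathcal S=[n]\setminus\mathcal D .$$

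*Step 1: solving (A.2) on $\mathcal S$.* For $v\in\mathcal S$, let $k(v)=\max\{k\le r:v\in\mathcal B_k\}$ and $g(v)=g_{k(v)}(v)$. Then $g\le\Gamma$.

Suppose $k(v)=k\ge1$. Since $v$ is in none of $\mathcal B_{k+1},\ldots,\mathcal B_{r+1}$, at most $r\epsilon d$ of its neighbors $u\in\mathcal S$ have $k(u)\ge k$. The others satisfy $g(u)\le g_{k-1}(u)$. So the left side of (A.2) is at most
$$\frac1{g_k(v)}+\frac1d\sum_{u\sim v}g_{k-1}(u)+r\epsilon\Gamma\le z_2f(x_v)+r\epsilon\Gamma .$$

Suppose $k(v)=0$. Then $|x_v-1|\le\epsilon$, and at most $r\epsilon d$ neighbors $u\in\mathcal S$ have $k(u)\ge1$. So the left side of (A.2) is at most
$$1/m_1+(1+\epsilon)m_1+r\epsilon\Gamma\le z_1+(r+1)\epsilon\Gamma .$$

The constant $\Gamma$ does not depend on $\epsilon$. For small $\epsilon$, both bounds are therefore at most $z_3f(x_v)$. Proposition 1 gives $\|Y_{\mathcal S}\|<z^+$ w.h.p., and Cauchy interlacing gives $N_\pm(z^+)\le|\mathcal D|$.

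*Step 2: the size of $\mathcal D$.* If $d>(\log n)^2$, then w.h.p. $\mathcal B_1$ is empty, and so is $\mathcal D$. Assume $d\le(\log n)^2$. Let $\Omega$ be the event that all degrees are at most $(\log n)^3$ and that $\mathcal U$, with $R=2r+1$, induces a forest. It holds w.h.p.

Let $v\in\mathcal D$. Then $v$ is within distance $r$ of $\mathcal B_1$. So on $\Omega$, the ball $B_{r+1}(v)$ is a tree of polylogarithmic size. Evaluate $G_k$ on this tree, with $z'=z_1$.

We claim that $g_k(u)\le G_k(u)$ whenever $u$ has depth at most $r-k$. This follows by induction on $k$. Indeed, $x_u\ge\xi_u/d$, and the parent of $u$ contributes at most $\Gamma/d\le\eta f(0)$ to the normalized sum, which the difference $z_2-z_1$ absorbs. The root has no parent, so $G_r(v)<\infty$ implies
$$z_2f(x_v)-d^{-1}\sum_{u\sim v}g_{r-1}(u)\ge\eta f(0),$$
and hence $g_r(v)\le\Gamma$. Thus $g_r(v)>\Gamma$ forces $G_r(v)=\infty$.

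On a rooted tree, let $\mathcal B_1'=\{u:|\xi_u-d|>\epsilon d/2\}$. Let $\mathcal B'_{k+1}$ consist of the nodes with at least $\epsilon d/2$ children in $\mathcal B'_k$. By induction, a node of $\mathcal B_k$ at depth at most $r+1-k$ lies in $\mathcal B'_k$. Let $p_k=\mathbb P(o\in\mathcal B_k')$ in $\mathcal T$. The Chernoff bound gives $p_1\le e^{-c_1d}$. The number of children of $o$ in $\mathcal B'_k$ is Poisson$(dp_k)$, so $p_{k+1}\le(dp_k)^{\epsilon d/2}$. Hence $p_k\le e^{-c_kd^k}$ with $c_k>0$.

Lemmas 3 and 4(a) now give
$$\mathbb E\big[|\mathcal D|\mathbf 1_\Omega\big]\le2n\{\mathbb P(G_r(o)=\infty)+p_{r+1}\}=o(ne^{-bd^r}).$$
Markov's inequality finishes the proof. ∎

### C.3 Proof of Proposition 3

The hypothesis implies $d=O(\log n)$ and $ne^{-bd^r}\ge n^c$ for some $c>0$. Fix $z'\in(z^-,z)$ and $b'\in(b_r(z),b)$, and take $\ell$ from Lemma 4(b).

Let $\mathcal E$ be the set of rooted trees of height at most $2\ell$ with $G^\circ_\ell(o)=\infty$ and all offspring numbers at most $d^{r+2}$. Such trees have at most $d^C$ nodes. In $\mathcal T_{2\ell}$, the offspring restriction fails with probability at most $2\ell d^{2\ell}\exp(-d^{r+2})$. Hence $p:=\mathbb P(\mathcal T_{2\ell}\in\mathcal E)\ge e^{-b'd^r}$ for large $n$.

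Let $Z=\#\{v:B_{2\ell}(v)\in\mathcal E\}$. Lemma 3 gives $\mathbb EZ=(1+o(1))np$. With probability $1-o(n^{-2})$ all degrees are at most $(\log n)^3$, and then each ball meets at most $(\log n)^C$ others. Therefore
$$\mathbb EZ^2\le(1+o(1))(np)^2+(\log n)^C\,\mathbb EZ+o(1).$$
Since $np\ge n^c$, we get $Z\ge np/2$ w.h.p. Among these nodes, greedily select at least $np/(2d^C)$ with mutual distances greater than $2\ell$.

For a selected node $v$, consider the matrix $z'\operatorname{diag}(f(\xi_u/d))-\widetilde X/\sqrt d$ restricted to $B_{\ell-1}(v)$. Perform Gaussian elimination from the deepest generation upward. As long as the pivots are positive, the pivot at a node $u$ of depth $i$ is $1/G^\circ_{\ell-i}(u)$. Since $G_\ell^\circ(v)=\infty$, the matrix is not positive definite. So some nonzero $\mathbf y$ supported on $B_{\ell-1}(v)$ satisfies
$$d^{-1/2}\mathbf y^T\widetilde X\mathbf y\ge z'\sum_uf(\xi_u/d)y_u^2\ge(z'-o(1))\,\mathbf y^TF\mathbf y .$$
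The last step uses $|\xi_u-d_u|\le1$ and (A.1), and is uniform in $v$.

The supports of these vectors are disjoint and no edge joins two of them, so the inequality holds on their span. Intersecting the span with $\ker H$ lowers its dimension by at most $K$. On the intersection, $\mathbf y^TW\mathbf y\ge(z'-o(1))\mathbf y^TF\mathbf y$. By the min-max principle,
$$N_+(z^-)\ge np/(2d^C)-K\ge ne^{-bd^r}.$$
For $N_-$, change the sign of each test vector on the odd generations. ∎

### C.4 Proof of Lemma 1

(a) The function $\Phi_z(y)$ is nondecreasing in $z$, nonincreasing in $y$, and at most $z-y$. Since $z-m=1/m$, we have $\gamma_1\ge\gamma_0$. The monotonicity claims follow by induction. If $\alpha<1/2$, then $\Phi_z(y)=-\infty$ for all $y>0$, so $\rho_1=\infty$.

Let $\alpha\ge1/2$. The function $2\sqrt x/f(x)$ has the unique maximizer $x_*$. Its maximum $z_*$ is therefore at least $2$, with equality exactly when $x_*=1$. The convex function $z_*f$ lies above its tangent at $x_*$. With $g_*=x_*^{-1/2}$, this reads
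$$z_*f(x)\ge1/g_*+xg_* .$$
At $x=1$ we get $m(z_*)\le g_*$. By induction, $\gamma_k(z_*)\le g_*$ for all $k$, so $\rho_\infty\le z_*$.

Conversely, let $z>\rho_\infty$. All $\gamma_k(z)$ are finite, hence smaller than $z$, so they increase to a finite limit $\gamma$. By (2), $zf(x_*)\ge1/\gamma+x_*\gamma\ge2\sqrt{x_*}$. Thus $z\ge z_*$.

(b) The following facts come directly from (3), by induction on $k$. Each $I_k$ is nondecreasing in $g$ and in $z$. It vanishes for $g<m$, is finite for $g<\gamma_k$, and is infinite for $g>\gamma_k$. In particular, $b_r$ is nondecreasing, and is infinite for $z>\rho_r$.

*Finiteness.* If $\rho_{r-1}<z<z'<\rho_r$, then
$$\Phi_z(\gamma_{r-1}(z))\le\Phi_{z'}(\gamma_{r-1}(z'))-(z'-z)f(0)<0 .$$
So the constraint defining $I_r(\infty)$ can be met, and $b_r(z)<\infty$.

*Positivity.* We first check that, for $r\ge2$, the concave function $\Phi_z$ is continuous at $\gamma_0,\ldots,\gamma_{r-2}$. If $\alpha>1/2$, it is finite everywhere. If $z>\rho_{r-1}$, choose $z'\in(\rho_{r-1},z)$. Then $z'f(x)\ge x\gamma_{r-2}(z)$ for all $x$, so $\Phi_z$ is finite on $[0,\gamma_{r-2}(z)z/z']$. Either way, continuity follows.

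We now show by induction that $I_k(g)>0$ for $g\in(\gamma_{k-1},\infty]$ and $k\le r$. For $k=1$, the constraint excludes a neighborhood of $x=1$. Assume the claim for some $k<r$. Given $\delta>0$, put $c=\{1\wedge I_k(\gamma_{k-1}+\delta)\}/\gamma_k>0$. The affine function $c(y-\gamma_{k-1}-\delta)$ lies below $I_k$, hence below $J_k$. Every pair $(x,y)$ admissible for $I_{k+1}(g)$ thus satisfies
$$xJ_k(y)\ge c\{zf(x)-1/g-x(\gamma_{k-1}+\delta)\}\ge c\{\Phi_z(\gamma_{k-1}+\delta)-1/g\}.$$
Since $\Phi_z(\gamma_{k-1})=1/\gamma_k$, the right side is positive if $g>\gamma_k$ and $\delta$ is small.

*Strict monotonicity.* Let $\rho_{r-1}<z'<z<\rho_r$. If $r\ge2$ and $(x,y)$ is admissible for $b_r(z)$, then $(xz'/z,y)$ is admissible for $b_r(z')$. Hence $b_r(z')\le(z'/z)b_r(z)<b_r(z)$. If $r=1$, the infimum at $z$ is attained at some $x\ne1$. At $z'$ this $x$ satisfies the constraint strictly, and moving it toward $1$ lowers $h$. ∎

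### C.5 Proof of Lemma 2

Condition on the presence of a given set of edges, at most three of which meet $v$. By the Chernoff bound, $v\in\mathcal B_1$ still has probability at most $e^{-cd}$, with $c=c(\epsilon)>0$. Summing over paths of length at most $R$ gives $\mathbb E|\mathcal U|\le n(R+1)d^Re^{-cd}$. This proves the first claim.

Suppose that $\mathcal U$ contains a cycle. Take a shortest one, of length $k$. Distances along it agree with distances in the subgraph induced by $\mathcal U$. Choose
$$j=1\vee\lfloor k/(2R+1)\rfloor\ge k/(4R+2)$$
of its nodes at mutual distances at least $2R+1$. Shortest paths from these nodes to $\mathcal B_1$ have length at most $R$ and lie in $\mathcal U$, so they are disjoint. Trim each path to start at its last visit to the cycle. We obtain a $k$-cycle with $j$ disjoint pendant paths, possibly of length zero, that end at distinct nodes of $\mathcal B_1$.

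There are at most $(R+2)^k$ such shapes. Each has maximum degree at most three, and has equally many nodes and edges, at most $(R+1)k$. So its expected number of copies is at most $(C_0d)^{(R+1)k}$. Given a copy, Lemma 7 bounds the probability that all $j$ endpoints lie in $\mathcal B_1$ by $e^{-cdj/2}$. The probability of a cycle is thus at most
$$\sum_{k\ge3}\big\{(R+2)(C_0d)^{R+1}e^{-cd/(8R+4)}\big\}^k\to0 .$$

For the last claim, apply Lemma 6 with $q=\sqrt d\wedge n^{1/14}$, and put $t=1+\epsilon$. W.h.p., $M(s)-W(s)$ is nonsingular for all real $s$ with $|s|\ge t$. It tends to the identity as $|s|\to\infty$, so it is positive definite at $s=\pm t$. This means $\pm tW(t)\preceq tM(t)$.

For $i\notin\mathcal B_1$, we have $\sum_jW_{ij}^2\le x_i+C_0d/n\le1+\epsilon+o(1)$. Since $|W_{ij}|\le d^{-1/2}$, it follows that
$$tM_{ii}(t)\le2+\epsilon+o(1),\qquad \sum_j|tW_{ij}(t)-W_{ij}|=\sum_j\frac{|W_{ij}|^3}{t^2-W_{ij}^2}=O(d^{-1/2}).$$
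Restricting the matrix inequality to $\mathcal B_1^c$ gives $\|W_{\mathcal B_1^c}\|\le2+\epsilon+o(1)$. ∎

### C.6 Proof of Lemma 3

Suppose that $T$ has $t$ nodes, of which $t_0$ have depth less than $\ell$. Then
$$\mathbb P(\mathcal T_\ell\cong T)=d^{t-1}e^{-dt_0}/|\operatorname{Aut}T|,$$
where automorphisms fix the root.

In the graph, sum over injective maps of $T$ into $[n]$ that send the root to $v$, and divide by $|\operatorname{Aut}T|$. For each map, the required non-edges have probability $\exp\{-dt_0+O(t^2d^2/n)\}$. Sum the product of the edge probabilities one leaf at a time, using $H\mathbf 1=d\mathbf 1$. The result is $\{d-O(td/n)\}^{t-1}=(1+o(1))d^{t-1}$. The same computation for the disjoint union of $T$ and $T'$ gives the second claim. ∎

### C.7 Proof of Lemma 4

Here $m$, $\gamma_k$, $I_k$ and $J_k$ are evaluated at $z$.

(a) We prove, for $k\le r$ and $g\in[0,\infty]$, that
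$$\limsup d^{-k}\log\mathbb P(G_k(o)\ge g)\le-I_k(g).\tag{C.2}$$
If $g\le m(z')$, then $I_k(g)=0$, so assume $g>m(z')$. Write $x=\xi_o/d$. For $k=1$, the event implies $zf(x)-xm\le1/g$, hence $h(x)\ge I_1(g)$. The Poisson Chernoff bound gives probability at most $2e^{-dI_1(g)}$.

Assume (C.2) for some $k<r$. Since $G_k\le\gamma_k<\infty$, partitioning $[0,\gamma_k]$ into short intervals gives, for each $\theta\ge0$,
$$\limsup d^{-k}\log\mathbb Ee^{\theta d^kG_k}\le\sup_{0\le g<\infty}\{\theta g-I_k(g)\}.$$
For $0<y<\gamma_k$, take $\theta\ge0$ to be a subgradient of the nondecreasing convex function $J_k$ at $y$. The supremum is then at most $\theta y-J_k(y)$.

Let $\bar G$ be the average of $G_k$ over the children of $o$, with $\bar G=0$ if there are none. Fix $\eta\in(0,1)$. For large $d$, and uniformly in $\xi_o$, Markov's inequality gives
$$\mathbb P(\bar G\ge y\mid\xi_o)\le\exp\{-(1-\eta)d^{k+1}xJ_k(y)\}.\tag{C.3}$$
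This bound is trivial when $xJ_k(y)=0$, and in particular it also holds for $y=0$.

Put $\delta=(z'-z)m/z$ and $\mathcal Y=\delta\mathbb Z\cap[0,\gamma_k)$. Since $\gamma_1<\infty$, we have $xm\le zf(x)$, so $x\delta\le(z'-z)f(x)$. Let $y$ be the largest point of $\mathcal Y$ not exceeding $\bar G$. Then $\bar G\le y+\delta$. On the event $G_{k+1}(o)\ge g$,
$$zf(x)-xy\le z'f(x)-x\bar G\le1/g,$$
so $xJ_k(y)\ge I_{k+1}(g)$. By (C.3) and a union bound, the event has probability at most $|\mathcal Y|\exp\{-(1-\eta)d^{k+1}I_{k+1}(g)\}$. This proves (C.2) for $k+1$. Take $k=r$ and $g=\infty$.

(b) The sequence $a_0=0$, $a_{j+1}=1/(z'-a_j)$ increases to $m(z')>m$. Fix $j$ with $a_j>m$. The recursion for $G^\circ$ is monotone. So induction and the law of large numbers give $\mathbb P(G^\circ_j(o)\ge a_j-\delta)\to1$ for every $\delta>0$. We prove, for $k\le r$ and $I_k(g)<\infty$, that
$$\liminf d^{-k}\log\mathbb P(G^\circ_{j+k}(o)\ge g)\ge-I_k(g).\tag{C.4}$$

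For $k=1$, let $x$ be admissible for $I_1(g)$. The root has $\lceil xd\rceil$ children with probability $\exp\{-d(h(x)+o(1))\}$. Given this, $d^{-1}\sum_wG^\circ_j(w)\ge xm$ with probability tending to one. For large $d$ we also have $z'f(\lceil xd\rceil/d)\le zf(x)$. Together these imply $G^\circ_{j+1}(o)\ge g$.

For the induction step, fix $\eta>0$. Choose an admissible pair $(x,y)$ and a convex combination $y=\sum_ip_iy_i$, with all $I_k(y_i)$ finite, such that
$$x\sum_ip_iI_k(y_i)\le I_{k+1}(g)+\eta .$$
The root has $\sum_i\lceil p_ixd\rceil=xd+O(1)$ children with probability $e^{-O(d)}$. Split them into groups of sizes $\lceil p_ixd\rceil$, and require $G^\circ_{j+k}\ge y_i$ throughout group $i$. By independence and (C.4), the total probability is at least $\exp\{-d^{k+1}(I_{k+1}(g)+\eta+o(1))\}$. On this event,
$$z'f(\xi_o/d)-d^{-1}\sum_wG^\circ_{j+k}(w)\le zf(x)-xy\le1/g .$$
This proves (C.4) for $k+1$. Take $k=r$, $g=\infty$ and $\ell=j+r$. ∎

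### C.8 Proof of Lemma 5

We have $\mathbb E|W_{ij}|^p\le C_0n^{-1}d^{1-p/2}$ for $p\ge2$, and $\sum_j\mathbb EW_{ij}^2=1+o(1)$ uniformly in $i$. Fix $k$ and expand $W^k$ as a sum over walks. A collection of walks contributes to an expectation only if each edge is used at least twice. If its union is connected and has $e$ edges, then it has at most $e+1$ nodes and weight $O(n^{-e})$. Applying this to four walks from $i$, and to two walks that share an edge, gives
$$\max_i\mathbb E(W^k\mathbf v)_i^4=O(n^{-2}),\qquad \operatorname{var}(\mathbf u^TW^k\mathbf v)=O(n^{-1}).\tag{C.5}$$

In $\mathbb E\,\mathbf u^TW^k\mathbf v$, walks whose graph contains a cycle contribute $O(n^{-1})$. Walks that use some edge at least three times contribute $O(d^{-1/2})$. The remaining walks cross each edge of a tree exactly twice, so they are closed. The number of their shapes is the $k$th semicircle moment $c_k$. Hence $\mathbf u^TW^k\mathbf v-c_k\mathbf u^T\mathbf v\to0$.

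The Chernoff bound gives $\max_i\mathbb E(f(x_i)^{\pm1/2}-1)^4\to0$. With (C.5), the Cauchy–Schwarz inequality and (A.1), this yields $\|(F^{\pm1/2}-I)W^j\mathbf v\|\to0$ for each fixed $j\ge0$. The case $j=0$ is the first claim. Next use the identities
$$Y-W=Y(I-F^{1/2})+(F^{-1/2}-I)W,\qquad Y^k-W^k=\sum_{j=0}^{k-1}Y^{k-1-j}(Y-W)W^j .$$
Since $\|Y\|\le C$ w.h.p., they give $\|Y^k\mathbf v-W^k\mathbf v\|\to0$. This proves the lemma for polynomials. Uniform approximation on a compact interval gives the general case. ∎

## D Additional technical lemmas

**Lemma 6** (Benaych-Georges, Bordenave and Knowles, 2020, Theorem 2.5 and Lemma 4.1). Let $W$ be real symmetric, with independent centered entries on and above the diagonal. Suppose that
$$\sum_j\mathbb EW_{ij}^2\le1,\qquad \mathbb EW_{ij}^2\le C_0/n,\qquad |W_{ij}|\le1/q,\qquad 2\vee q\le n^{1/13}C_0^{-1/12}.$$
Define the nonbacktracking matrix $B$ by $B_{(i,j),(k,l)}=W_{kl}\mathbf 1\{j=k,\ i\ne l\}$.

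(a) For $\epsilon\ge0$, the spectral radius of $B$ is at least $1+\epsilon$ with probability at most $Cn^{3-cq\log(1+\epsilon)}$, where $C,c>0$ are universal.

(b) If $t^2\ne W_{ij}^2$ for all $i,j$, then $t$ is an eigenvalue of $B$ if and only if $M(t)-W(t)$ is singular. Here $M(t)$ is diagonal, and
$$W_{ij}(t)=\frac{tW_{ij}}{t^2-W_{ij}^2},\qquad M_{ii}(t)=1+\sum_j\frac{W_{ij}^2}{t^2-W_{ij}^2}.$$

**Lemma 7** (Finner, 1992). Let $E_1,\ldots,E_j$ be events determined by a finite family of independent random variables. If each variable enters at most two of the events, then $\mathbb P(E_1\cap\cdots\cap E_j)\le\prod_i\mathbb P(E_i)^{1/2}$.
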